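# Optimal Mixing of Glauber Dynamics for Monotone Systems via Bounded Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Glauber dynamics on monotone systems. Feng and Yang compared it with the dynamics for tilted distributions under entropic independence. Their bounds start from an extremal configuration and lose logarithmic factors. We prove a comparison theorem that assumes bounded total influence instead, covers every starting configuration, and reaches the optimal order $n\log n$. The main application is the hardcore model on $n$-vertex bipartite graphs with degree at most $\Delta$ on one side only. For fugacity $\lambda\le(1-\delta)\lambda_c(\Delta)$, the worst-case mixing time is $O(\delta^{-4}n\log n)$ with an absolute constant, improving the $\tilde O(n^2)$ bound of Feng and Yang. At $\lambda=\lambda_c(\Delta)$ it is $O(n^5\log n)$.

The proof tracks the covariance between an increasing function and a linear function along the localization process of the field dynamics.

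## 1 Introduction

Markov chains are the standard tool for sampling from a distribution on a large product space, and the simplest of them is the *Glauber dynamics*. Let $\mu$ have support $\Omega\subseteq\{0,1\}^V$, with $|V|=n$ and $|\Omega|\ge2$. From a configuration $X$, one step

- draws a uniformly random $v\in V$;
- replaces $X_v$ by a sample from the conditional marginal $\mu_v^{X_{V\setminus\{v\}}}$.

We identify a configuration with its set of ones and order configurations by inclusion.

**Definition 1.1 (Monotone systems).** We call $\mu$ a *monotone system* if $\mu_v^\sigma(1)\le\mu_v^\tau(1)$ for all $v$ and all feasible pinnings $\sigma\subseteq\tau$ of $V\setminus\{v\}$. It is *connected* if $\mathbf 1_V\in\Omega$ and, for every $\Lambda\subseteq V$, the Glauber dynamics for $\mu$ conditioned on $X\supseteq\Lambda$ is irreducible.

Writing $P$ for the transition matrix, the worst-case mixing time is
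$$T_{\rm mix}(\mu,\varepsilon)=\min\Big\{t:\max_{x\in\Omega}d_{\rm TV}(P^t(x,\cdot),\mu)\le\varepsilon\Big\}.$$
Throughout, $0<\varepsilon\le1/2$ and logarithms are natural.

Monotone systems are classically analyzed through the censoring inequality [PW13, FK13]. A more recent approach uses spectral and entropic independence [ALO20, AJKPV22] together with the field dynamics [CFYZ21, CE22]. Feng and Yang [FY25] joined the two. They showed that the Glauber dynamics started from $\mathbf 1_V$ does at least as well as a simulation of the field dynamics by Glauber updates. Their bound is a product of two mixing times, so it typically gives $n\log^2n$ at best.

We give a comparison that avoids this product. Section 1.1 describes its applications, and Section 1.2 states the general results.

### 1.1 Applications

**Bipartite hardcore model.** Let $G=(V_L\uplus V_R,E)$ be bipartite with $n\ge2$ vertices. Degrees in $V_L$ are at most $\Delta\ge3$, and degrees in $V_R$ are unrestricted. The hardcore distribution $\mu^{\rm HC}_{G,\lambda,\beta}$ gives an independent set $I$ probability proportional to $\lambda^{|I\cap V_L|}\beta^{|I\cap V_R|}$. The usual model has $\beta=\lambda$, and the uniqueness threshold is
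$$\lambda_c=\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$
For $\lambda>\lambda_c$ the dynamics can be exponentially slow [MWW09, GŠV16].

Suppose that $\beta=\lambda\le(1-\delta)\lambda_c$. Extending work of Liu and Lu [LL15], Chen, Liu and Yin [CLY23] bounded the mixing time by $n^3(\Delta\log n/\lambda)^{O(1/\delta)}$. Chen and Feng [CF24] obtained $\tilde O(n)$ from an extremal state when the degrees in $V_R$ are also $O(\Delta)$. For general graphs, [FY25] obtained $n^2(C/\lambda)^{O(1/\delta)}(\Delta\log n)^{O(1)}$ from the independent set $V_R$. We determine the correct order in $n$.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every graph $G$ as above, every $\delta\in[0,1)$ and every $0<\lambda\le(1-\delta)\lambda_c(\Delta)$,*
$$T_{\rm mix}(\mu^{\rm HC}_{G,\lambda,\lambda},\varepsilon)\le C\,\min\{1/\delta,\,n\}^4\; n\log\frac n\varepsilon .$$

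Compared with [FY25], this saves a factor of $n$ and allows any starting state. It also removes the dependence on $\Delta$ and $\lambda$, and makes the dependence on $1/\delta$ polynomial. For fixed $\delta>0$ the order $n\log n$ is optimal, already on edgeless graphs. We do not claim that the exponent $4$ is sharp.

The case $\delta=0$ gives polynomial mixing at the threshold. The critical bounds in [CCYZ24, CJ25] restrict the degree of every vertex. We know of no earlier polynomial bound with one side unrestricted.

Optimal mixing also holds in the whole two-fugacity uniqueness region of [CLY23]. Put $d=\Delta-1$. The triple $(\lambda,d,\beta)$ is *$\delta$-unique* if, for every real $w>0$, every fixed point $x>0$ of $F(x)=\lambda(1+\beta(1+x)^{-w})^{-d}$ satisfies $F'(x)\le1-\delta$.

**Theorem 1.3.** *If $(\lambda,d,\beta)$ is $\delta$-unique with $\delta\in(0,1)$, then*
$$T_{\rm mix}(\mu^{\rm HC}_{G,\lambda,\beta},\varepsilon)\le C(\Delta\beta,\delta)\,(1+\lambda)\,n\log\frac n\varepsilon .$$

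**Remark 1.4 (Systematic scan).** After division by $n$, both bounds also bound the number of sweeps needed by the systematic scan in any fixed order. In particular, for fixed $\delta>0$, alternately resampling the two sides mixes in $O(\log n)$ parallel rounds in the setting of Theorem 1.2.

**Random cluster model.** The other application in [FY25] is the random cluster model of the Ising model with consistently biased fields. On a graph with $m$ edges, they obtain $\tilde O(m)$ from the full edge set. As a short illustration, Section 6.2 shows that their influence estimate gives $O(m\log m)$ from any state when inserted into our theorem.

### 1.2 General and technical results

**Monotone systems with bounded influence.** As in [FY25], we compare $\mu$ with its tilts.

**Definition 1.5 (Tilted distributions).** For $\theta\in(0,1]$ and $\Lambda\subseteq V$, let
$$\mu_{\theta,\Lambda}(x)\propto\mu(x)\,\theta^{|x|}\,\mathbf 1[\Lambda\subseteq x],\qquad T^{\rm tilted}_{\rm mix}(\mu,\theta,\varepsilon)=\max_\Lambda T_{\rm mix}(\mu_{\theta,\Lambda},\varepsilon).$$

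Fix weights $a_v\ge1$, and put $g(x)=\sum_va_vx_v$ and $W=\sum_va_v$. The default is $a_v=1$, for which $W=n$.

**Definition 1.6 (Bounded influence).** A distribution $\nu$ has *$\eta$-bounded influence* if
$$\mathbf E_\nu[g\mid X_u=1]-\mathbf E_\nu[g]\le\eta\,a_u\qquad\text{for all }u\in V.$$

For unit weights, the left side is $\nu_u(0)$ times a row sum of the influence matrix. So the condition follows from $\ell_\infty$-spectral independence, or from coupling independence, with the same constant.

**Theorem 1.7.** *Let $\mu$ be a connected monotone system and $\theta\in(0,1)$. Suppose that $\mu_{e^{-t},\Lambda}$ has $\eta(t)$-bounded influence for all $\Lambda$ and all $t\in[0,\log\frac1\theta]$, where $\eta\ge0$ is integrable. Put $A=\exp\int_0^{\log(1/\theta)}\eta(t)\,dt$.*

1. *We have*
$$T_{\rm mix}(\mu,\varepsilon)\le\Big\lceil A\log\frac{2W}\varepsilon\Big\rceil\cdot T^{\rm tilted}_{\rm mix}\Big(\mu,\theta,\frac{\varepsilon}{4AW}\Big).$$
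2. *Suppose that, for every $\Lambda$, one step of the Glauber dynamics for $\mu_{\theta,\Lambda}$ from any two states can be coupled so that the distance $\sum_va_v|x_v-y_v|$ contracts in expectation by $1-c/n$, with $c>0$. Then*
$$T_{\rm mix}(\mu,\varepsilon)\le\Big\lceil\frac Ac\,n\log\frac W\varepsilon\Big\rceil .$$
3. *Suppose that the influence bound holds for all $t\ge0$, with $\eta-1$ integrable on $[0,\infty)$. Suppose also that every nonzero probability $\mu_v^\sigma(0)$, with $\sigma$ pinning $V\setminus\{v\}$, is at least $b>0$. Then*
$$T_{\rm mix}(\mu,\varepsilon)\le\Big\lceil\frac1b\exp\Big(\int_0^\infty(\eta(t)-1)\,dt\Big)\,n\log\frac W\varepsilon\Big\rceil .$$

The general theorem of [FY25] has the form of part 1. It assumes $\alpha(t)$-entropic independence, starts from $\mathbf 1_V$, and has first factor $O(e^{4\int\alpha}(\log\log\frac1{\mu_{\min}}+\log\frac1\varepsilon))$. Connectedness costs nothing, since $T^{\rm tilted}_{\rm mix}$ is infinite for small errors if some pinned chain is reducible.

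Part 1 covers all starting states and does not involve $\mu_{\min}$. Part 2 removes the extra logarithm. Part 3 needs no analysis of a tilted chain at all.

We do not claim that entropic independence implies our hypothesis. In both applications of [FY25], however, entropic independence is itself deduced from an $\ell_\infty$ influence bound, together with further conditions that we do not need.

The closest criterion to part 3 is due to Miao and Yin [MY26]. It treats distributions on downward-closed families, assumes a spectral bound, and does not need monotonicity. It requires a lower bound $b'$ on occupation probabilities and gives mixing time $O(n\log\frac n{b'}\log\log\frac1{\mu_{\min}})$. In Theorem 1.2, $\log(1/b')$ can be linear in $n$. Remark 6.1 shows that part 3 is false under a spectral hypothesis alone.

**Comparison through a covariance inequality.** Let $P_vf=\mathbf E_\mu[f\mid X_{V\setminus\{v\}}]$, and define the Dirichlet form
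$$\mathcal E_\mu(f,h)=\sum_v\langle f,h-P_vh\rangle_\mu .$$

**Definition 1.8 (Covariance constant).** $K(\mu)$ is the least $K\ge0$ such that $\operatorname{Cov}_\mu(f,g)\le K\,\mathcal E_\mu(f,g)$ for every increasing $f:\Omega\to\mathbb R$.

With unit weights, this is the *monotone edge-count Poincaré inequality* of Feng, Guo and Zhang [FGZ26]. They proved it for the zero-field random cluster model using even subgraphs, and deduced a mixing bound from it. Our technical result derives it for general monotone systems from bounded influence.

**Theorem 1.9.** *Under the common hypotheses of Theorem 1.7,*
$$K(\mu)\le A\,\max_\Lambda K(\mu_{\theta,\Lambda}).$$
*Under the hypotheses of its part 3,*
$$K(\mu)\le b^{-1}\exp\int_0^\infty(\eta(t)-1)\,dt.$$

The proof uses the negative-field localization of Chen and Eldan [CE22]. It is a counterpart, for one fixed linear test function, of the variance estimates in [CE22, CCYZ24, CCCYZ25]. Those estimates give spectral gaps, whereas $K(\mu)$ controls the mixing time directly.

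## 2 Preliminaries: A covariance inequality for monotone systems

In this section $\mu$ is a monotone system with irreducible Glauber dynamics $P=\frac1n\sum_vP_v$. An *edge* is a pair $(x,v)$ with $v\notin x$ and $x,x+v\in\Omega$. Write $\partial_vf(x)=f(x+v)-f(x)$. Each $P_v$ is self-adjoint in $L^2(\mu)$, and
$$\langle f,h-P_vh\rangle_\mu=\sum_{x:\,(x,v)\text{ edge}}c_\mu(x,v)\,\partial_vf(x)\,\partial_vh(x),\qquad c_\mu(x,v)=\frac{\mu(x)\mu(x+v)}{\mu(x)+\mu(x+v)}.\tag{1}$$
Since $\mathcal E_\mu(f,h)=n\langle f,h-Ph\rangle_\mu$ and $P^th\to\mathbf E_\mu h$, we have
$$\operatorname{Cov}_\mu(f,h)=\frac1n\sum_{t\ge0}\mathcal E_\mu(f,P^th).\tag{2}$$
Also $\mathcal E_\mu(f,g)=\sum_va_v\langle f,X_v-P_vX_v\rangle_\mu$.

The next facts are classical. Item 2 is a form of censoring [PW13, FK13], and item 3 is positive association [Har77].

**Lemma 2.1.** *Let $f$ and $h$ be increasing.*

1. *$P_vf$ is increasing.*
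2. *If $Q$ is a product of operators $P_v$, deleting factors from $Q$ cannot decrease $\langle f,Qh\rangle_\mu$.*
3. *$\operatorname{Cov}_\mu(f,h)\ge0$.*
4. *$\Omega$ has a least element $\bot$ and a greatest element $\top$.*

*Proof.* Updating two comparable states with a common uniform variable preserves their order, which gives item 1. For item 2, write $Q=Q_1P_vQ_2$ and apply (1) to the increasing functions $Q_1^*f$ and $Q_2h$. Item 3 follows from (1), (2) and item 1.

The indicators of two distinct minimal elements would be decreasing functions with negative covariance, contradicting item 3. The same argument applies to maximal elements. ∎

Put $f_0=\mathbf 1_\top/\mu(\top)-\mathbf 1_\bot/\mu(\bot)$. This function is increasing, has mean zero, and satisfies $\mathbf E_\mu|f_0|=2$ and $\langle f_0,g\rangle_\mu\le W$.

**Lemma 2.2.** *If a Markov kernel $Q$ preserves $\mu$ and maps increasing functions to increasing functions, then $\max_xd_{\rm TV}(Q(x,\cdot),\mu)\le\langle f_0,Qg\rangle_\mu$.*

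*Proof.* For every event $B$, both $g\pm\mathbf 1_B$ are increasing, because $a_v\ge1$. Hence $|Q(x,B)-Q(y,B)|\le Qg(y)-Qg(x)$ for $x\subseteq y$.

For arbitrary $x,y$, apply the triangle inequality once through $\top$ and once through $\bot$. The average of the two bounds is $Qg(\top)-Qg(\bot)=\langle f_0,Qg\rangle_\mu$. Finally, average over $y\sim\mu$. ∎

The first assertion of the next lemma follows the argument of [FGZ26].

**Lemma 2.3.** *Let $K=K(\mu)$.*

1. *$T_{\rm mix}(\mu,\varepsilon)\le\lceil Kn\log(W/\varepsilon)\rceil$.*
2. *Every systematic scan mixes within $\lceil K\log(W/\varepsilon)\rceil$ sweeps.*
3. *If $P$ contracts as in Theorem 1.7(2), then $K\le1/c$.*

*Proof.* Let $f$ be increasing with mean zero. Then
$$\langle Pf,g\rangle_\mu=\langle f,g\rangle_\mu-\tfrac1n\mathcal E_\mu(f,g)\le e^{-1/(Kn)}\langle f,g\rangle_\mu .$$
Iterating from $f_0$ and applying Lemma 2.2 proves item 1.

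Let $Q$ be one sweep. For each $v$, delete all factors of $Q$ other than $P_v$. This gives
$$\langle Q^*f,g\rangle_\mu=\sum_va_v\langle f,QX_v\rangle_\mu\le\sum_va_v\langle f,P_vX_v\rangle_\mu=\langle f,g\rangle_\mu-\mathcal E_\mu(f,g),$$
and item 2 follows in the same way.

Under contraction, $\partial_vP^tg\le(1-c/n)^t\,\partial_vg$ on every edge. Item 3 then follows from (1) and (2). ∎

## 3 Proof outline of the technical result

Draw $X\sim\mu$, and put each element of $X$ into a set $\Lambda$ independently with probability $1-\theta$. Thus
$$\Pr[x,\Lambda]=\mu(x)(1-\theta)^{|\Lambda|}\theta^{|x\setminus\Lambda|}\,\mathbf 1[\Lambda\subseteq x].$$
Given $\Lambda$, the law of $X$ is $\mu_{\theta,\Lambda}$. Resampling $X$ from this law is one step of the field dynamics.

Tilting applies the same increasing map to all conditional marginals outside $\Lambda$, so $\mu_{\theta,\Lambda}$ is monotone. Its Glauber dynamics is irreducible because $\mu$ is connected. Hence Lemma 2.1 applies to it.

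Fix an increasing function $f$ and define
$$\Phi(\theta)=\mathbf E\big[\operatorname{Cov}_{\mu_{\theta,\Lambda}}(f,g)\big],\qquad\text{so that}\quad\Phi(1)=\operatorname{Cov}_\mu(f,g).$$
The main step shows that localization preserves a fixed fraction of this covariance.

**Lemma 3.1.** *Under the common hypotheses of Theorem 1.7, $\operatorname{Cov}_\mu(f,g)\le A\,\Phi(\theta)$.*

The derivative of $\Phi$ turns out to be a sum of terms $\operatorname{Cov}(f,X_u)$, each multiplied by the influence of $u$ on $g$. Monotonicity makes these covariances nonnegative. We may therefore bound the influences one at a time, and the linearity of $g$ reassembles the sum into $\Phi$.

Two further lemmas relate $\Phi$ to the Dirichlet form.

**Lemma 3.2.** $\mathbf E\big[\mathcal E_{\mu_{\theta,\Lambda}}(f,g)\big]\le\mathcal E_\mu(f,g)$.

**Lemma 3.3.** *With $b$ as in Theorem 1.7(3), $\lim_{\theta\to0}\Phi(\theta)/\theta\le b^{-1}\mathcal E_\mu(f,g)$.*

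*Proof of Theorem 1.9 assuming these lemmas.* By Definition 1.8 and Lemma 3.2,
$$\Phi(\theta)\le\max_\Lambda K(\mu_{\theta,\Lambda})\cdot\mathcal E_\mu(f,g).$$
Lemma 3.1 now gives the first bound. For the second, write Lemma 3.1 with $\theta=e^{-T}$ as
$$\operatorname{Cov}_\mu(f,g)\le\exp\Big(\int_0^T(\eta(t)-1)\,dt\Big)\,\frac{\Phi(\theta)}{\theta},$$
and let $T\to\infty$. ∎

**Paper organization.** Section 4 proves Lemmas 3.1 and 3.3. Section 5 proves Lemma 3.2 and a comparison of Markov chains. Section 6 derives Theorem 1.7 and the applications. Appendix A contains the influence estimate for the hardcore model.

## 4 Analysis of the localization process

### 4.1 Conservation of the covariance

*Proof of Lemma 3.1.* For a function $h$, set
$$M_\Lambda(h)=\sum_{x\supseteq\Lambda}\mu(x)h(x)\theta^{|x\setminus\Lambda|},\qquad M_\Lambda=M_\Lambda(1)>0,\qquad h_\Lambda=M_\Lambda(h)/M_\Lambda .$$
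Then $\Pr[\Lambda]=(1-\theta)^{|\Lambda|}M_\Lambda$, and $h_\Lambda$ is the mean of $h$ under $\mu_{\theta,\Lambda}$. Therefore
$$\Phi(\theta)=\mathbf E_\mu[fg]-\sum_\Lambda(1-\theta)^{|\Lambda|}M_\Lambda f_\Lambda g_\Lambda .$$
Since $\frac d{d\theta}M_\Lambda(h)=\sum_{u\notin\Lambda}M_{\Lambda+u}(h)$, the quotient rule gives
$$\frac d{d\theta}\big(M_\Lambda f_\Lambda g_\Lambda\big)=\sum_{u\notin\Lambda}M_{\Lambda+u}\big(f_{\Lambda+u}g_\Lambda+f_\Lambda g_{\Lambda+u}-f_\Lambda g_\Lambda\big).$$
Differentiating the factors $(1-\theta)^{|\Lambda|}$ in the sum and reindexing contributes
$$-\sum_\Lambda(1-\theta)^{|\Lambda|}\sum_{u\notin\Lambda}M_{\Lambda+u}f_{\Lambda+u}g_{\Lambda+u}.$$
Combining the two,
$$\Phi'(\theta)=\sum_\Lambda(1-\theta)^{|\Lambda|}\sum_{u\notin\Lambda}M_{\Lambda+u}(f_{\Lambda+u}-f_\Lambda)(g_{\Lambda+u}-g_\Lambda).$$

For $u\notin\Lambda$, the probability that $X_u=1$ under $\mu_{\theta,\Lambda}$ is $p_u=\theta M_{\Lambda+u}/M_\Lambda$. Moreover, $p_u(f_{\Lambda+u}-f_\Lambda)=\operatorname{Cov}_{\mu_{\theta,\Lambda}}(f,X_u)$. Hence
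$$\theta\,\Phi'(\theta)=\mathbf E\sum_{u\notin\Lambda}\operatorname{Cov}_{\mu_{\theta,\Lambda}}(f,X_u)\,(g_{\Lambda+u}-g_\Lambda).$$
Each covariance is nonnegative by Lemma 2.1, and it vanishes for $u\in\Lambda$. By hypothesis, $g_{\Lambda+u}-g_\Lambda\le\eta(t)a_u$ when $\theta=e^{-t}$. Thus
$$\frac d{dt}\Phi(e^{-t})\ge-\eta(t)\,\Phi(e^{-t}),$$
and Grönwall's inequality finishes the proof. ∎

### 4.2 The limit of vanishing field

*Proof of Lemma 3.3.* Let $\theta\to0$. By Lemma 2.1(4), the support of $\mu_{\theta,\Lambda}$ has a least element. This element has mass $1-O(\theta)$, so $\operatorname{Cov}_{\mu_{\theta,\Lambda}}(f,g)=O(\theta)$.

If $\Lambda\notin\Omega$, then $\Pr[\Lambda]=O(\theta)$, so $\Lambda$ contributes $O(\theta^2)$ to $\Phi$. If $\Lambda=x\in\Omega$, then $\Pr[\Lambda]=\mu(x)+O(\theta)$ and
$$\operatorname{Cov}_{\mu_{\theta,x}}(f,g)=\theta\sum_{v:\,(x,v)\text{ edge}}\frac{\mu(x+v)}{\mu(x)}\,\partial_vf(x)\,\partial_vg(x)+O(\theta^2).$$
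Therefore $\Phi(\theta)/\theta$ tends to $\sum_{(x,v)}\mu(x+v)\,\partial_vf(x)\,\partial_vg(x)$. Since $c_\mu(x,v)\ge b\,\mu(x+v)$, the claim follows from (1). ∎

## 5 Comparison with the tilted dynamics

Lemma 3.2 is the case $H(x,\Lambda)=g(x)$ of the following statement.

**Lemma 5.1.** *Let $H(x,\Lambda)$ be defined for $\Lambda\subseteq x\in\Omega$ and increasing in both arguments. Put $\bar H(x)=\mathbf E[H(x,\Lambda)\mid X=x]$. For increasing $f$,*
$$\mathbf E\big[\mathcal E_{\mu_{\theta,\Lambda}}(f,H(\cdot,\Lambda))\big]\le\mathcal E_\mu(f,\bar H).$$

*Proof.* The edges of $\mu_{\theta,\Lambda}$ are the edges $(x,v)$ of $\mu$ with $\Lambda\subseteq x$. For such an edge,
$$\Pr[\Lambda]\,c_{\mu_{\theta,\Lambda}}(x,v)=\Pr[\Lambda\mid X=x]\,\frac{\theta\mu(x)\mu(x+v)}{\mu(x)+\theta\mu(x+v)}\le\Pr[\Lambda\mid X=x]\,c_\mu(x,v).$$
A sample of $\Lambda$ given $X=x+v$ is obtained from a sample given $X=x$ by possibly adding $v$. Hence
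$$0\le\mathbf E[H(x+v,\Lambda)-H(x,\Lambda)\mid X=x]\le\partial_v\bar H(x).$$
Insert both inequalities into (1). ∎

Let $Q_\Lambda$ be the Glauber dynamics for $\mu_{\theta,\Lambda}$. The next lemma is a version of the comparison of Feng and Yang [FY25] between the Glauber dynamics and the simulated field dynamics. We include a direct proof of the form that we need.

**Lemma 5.2.** *For increasing $f,h$ and $k\ge0$,*
$$\langle P^kf,h\rangle_\mu\le\mathbf E\big[f(X)\,(Q_\Lambda^kh)(X)\big].$$

*Proof.* Let $H_j(x,\Lambda)=Q_\Lambda^jh(x)$. Suppose that $x\subseteq x'$ and $\Lambda\subseteq\Lambda'$. Running $Q_\Lambda$ from $x$ and $Q_{\Lambda'}$ from $x'$ with common sites and uniform variables preserves the order. So $H_j$ is increasing in both arguments.

For every increasing $f'$, Lemma 5.1 gives
$$\langle f',\bar H_j-\bar H_{j+1}\rangle_\mu=\tfrac1n\mathbf E\big[\mathcal E_{\mu_{\theta,\Lambda}}(f',H_j(\cdot,\Lambda))\big]\le\langle f',\bar H_j-P\bar H_j\rangle_\mu .$$
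That is, $\langle Pf',\bar H_j\rangle_\mu\le\langle f',\bar H_{j+1}\rangle_\mu$. Chain these inequalities with $f'=P^{k-1-j}f$ for $j=0,\dots,k-1$. ∎

## 6 Proofs of general results and applications

### 6.1 Mixing from bounded influence

*Proof of Theorem 1.7.* Parts 2 and 3 follow from Theorem 1.9 and Lemma 2.3.

For part 1, put $\varepsilon'=\varepsilon/(4AW)$ and $k=T^{\rm tilted}_{\rm mix}(\mu,\theta,\varepsilon')$. Then $|Q_\Lambda^kg-g_\Lambda|\le\varepsilon'W$ everywhere. Let $f$ be increasing with mean zero and $\mathbf E_\mu|f|\le2$. Lemmas 5.2 and 3.1 give
$$\begin{aligned}\langle P^kf,g\rangle_\mu&\le\mathbf E[f(X)g_\Lambda]+2\varepsilon'W\\&=\langle f,g\rangle_\mu-\Phi(\theta)+2\varepsilon'W\\&\le(1-1/A)\langle f,g\rangle_\mu+2\varepsilon'W.\end{aligned}$$
The three conditions on $f$ are preserved by $P^k$. Iterating from $f_0$ yields
$$\langle f_0,P^{kT}g\rangle_\mu\le We^{-T/A}+2A\varepsilon'W .$$
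This is at most $\varepsilon$ for $T=\lceil A\log(2W/\varepsilon)\rceil$, and Lemma 2.2 applies. ∎

**Remark 6.1 (On the hypothesis).** Taking $f=X_u$ in Definition 1.8 shows that $\mu$ has $K(\mu)$-bounded influence. So an influence bound is necessary for the covariance inequality.

It cannot be replaced by a spectral bound in Theorem 1.7(3). Give the set $\{1,\dots,k\}$ weight $4^{-k}$ for $0\le k\le n$. This is a connected monotone system with $b=4/5$. Under $\mu_{e^{-t},\Lambda}$, for free coordinates $i,j$ with marginals $p_i,p_j$,
$$0\le\operatorname{Cov}(X_i,X_j)/\sqrt{p_ip_j}\le(e^{-t}/4)^{|i-j|/2}.$$
This matrix therefore has largest eigenvalue at most $1+2e^{-t/2}$. Yet the mixing time is $\Omega(n^2)$, because a step lowers $k$ by at most one, and does so with probability at most $1/n$.

### 6.2 Random cluster model

Let $p_e\in[p_0,1)$ and $\lambda_v\in[0,1-\delta]$, with $p_0,\delta>0$. A set of open edges has weight
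$$\prod_{e\text{ open}}\frac{p_e}{1-p_e}\ \prod_C\Big(1+\prod_{v\in C}\lambda_v\Big),$$
where $C$ ranges over its connected components. We use three facts from [FY25, Section 8.2 and Appendix D.2].

- The model is monotone.
- Given all other edges, $e$ is open with probability at least $p_e/(2-p_e)$.
- The two laws obtained by fixing one edge can be coupled with expected Hamming distance at most $1+4(1-\min_ep_e)\delta^{-2}$.

Let $X$ indicate the closed edges. Pinning $\Lambda$ deletes those edges. Tilting by $e^{-t}$ multiplies $p_e/(1-p_e)$ by $e^t$, after which $1-p_e\le e^{-t}/p_0$. So Theorem 1.7(3) applies with $b=p_0/2$ and $\eta(t)=1+4e^{-t}/(p_0\delta^2)$. For a graph with $m$ edges it gives $T_{\rm mix}=O_{p_0,\delta}(m\log(m/\varepsilon))$.

### 6.3 Bipartite hardcore model

Let $\mu=\mu^{\rm HC}_{G,\lambda,\beta}$, and put
$$\bar\lambda=\frac\lambda{1+\lambda},\qquad\bar\beta=\frac\beta{1+\beta},\qquad S=(1+\beta)^\Delta .$$
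Encode an independent set $I$ by $X_v=\mathbf 1[v\notin I]$ for $v\in V_L$ and $X_w=\mathbf 1[w\in I]$ for $w\in V_R$. With $U_w=\prod_{v\in N(w)}X_v$, we have
$$P_vX_v=1-\bar\lambda\prod_{w\in N(v)}(1-X_w),\qquad P_wX_w=\bar\beta\,U_w .\tag{3}$$
Both functions are increasing, so $\mu$ is monotone. Its Glauber dynamics is irreducible.

Note that $d\lambda_c=(1+\frac1{d-1})^{d+1}\le8$. So if $\beta\le\lambda_c$, then $\beta\le4$, $\Delta\beta\le12$ and $S\le e^{12}$.

**The marginal distribution.** Let $\nu$ be the law of $X_{V_L}$, with unit weights. We may assume $V_L\ne\varnothing$, since otherwise $K(\nu)=0$.

Given the other left vertices, the odds of $X_v=1$ are $(1+\beta)^k/\lambda$. Here $k\le\Delta$ counts the neighbors of $v$ with no other occupied neighbor. Thus $\nu$ is monotone, has full support, and satisfies the marginal condition with $b=\lambda/(\lambda+S)$. Appendix A proves the following estimate.

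**Lemma 6.2.** *There is a continuous function $\xi\ge0$ such that every $\nu_{e^{-t},\Lambda}$ has $\eta(t)$-bounded influence, where*
$$\eta(t)=\frac z{1+z}+z\,\xi(z),\qquad z=\lambda e^t,$$
*and the following hold.*

1. *If $(\lambda,d,\beta)$ is $\delta$-unique with $\delta>0$, then $\int_\lambda^\infty\xi\le\pi\Delta\beta\sqrt S/\delta$.*
2. *If $\beta=\lambda=(1-\delta)\lambda_c$ with $\delta\in[0,1)$, then $\int_\lambda^\infty\xi\le4\log\min\{1/\delta,n\}+O(1)$, with an absolute constant.*

Since $\int_0^\infty(\eta-1)\,dt=\int_\lambda^\infty\xi-\log\frac{1+\lambda}\lambda$, Theorem 1.9 gives
$$K(\nu)\le\frac{\lambda+S}{1+\lambda}\exp\int_\lambda^\infty\xi\ \le\ S\exp\int_\lambda^\infty\xi .\tag{4}$$

**From the marginal to the full distribution.** One update of $\nu$ at $v$ resamples the whole star around $v$. A right vertex $w$ lies in $\deg(w)$ stars, so a direct comparison would lose the maximum degree of $V_R$. We put this degree into the weights, where it affects the mixing time only through $\log W$.

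**Lemma 6.3.** *Give $\mu$ the weights $a_v=1$ on $V_L$ and $a_w=1+\bar\lambda\deg(w)$ on $V_R$. Then*
$$K(\mu)\le1+(1+\lambda)(1+\Delta\beta+S)\,K(\nu).$$

*Proof.* Let $f$ be increasing. Put $g_L=\sum_{v\in V_L}X_v$ and $J_u=\langle f,X_u-P_uX_u\rangle_\mu\ge0$, so that $\mathcal E_\mu(f,g)=\sum_ua_uJ_u$. The operator $P_R=\prod_{w\in V_R}P_w$ is the conditional expectation given $X_{V_L}$.

*Step 1: the left side.* The function $P_Rf$ is an increasing function of $X_{V_L}$. Given $X_{V_L\setminus\{v\}}$, the right vertices outside $N(v)$ are independent of $X_v$. Applying the definition of $K(\nu)$ to $P_Rf$ therefore gives
$$\operatorname{Cov}_\mu(f,g_L)\le K(\nu)\sum_{v\in V_L}\mathbf E\operatorname{Cov}\big(f,X_v\mid X_{V\setminus N[v]}\big),\tag{5}$$
where $N[v]=N(v)\cup\{v\}$.

Fix $X_{V\setminus N[v]}$. What remains is a star with center $v$ and unblocked leaves $w_1,\dots,w_k$. The center is occupied with probability $p=\lambda/(\lambda+(1+\beta)^k)$; call this state $\bullet$. Otherwise the leaves have the product law $\rho$ with mean $\bar\beta$.

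Let $\circ$ be the state in which the star is empty, and let $\partial_if\ge0$ be the increment of $f$ from occupying $w_i$. The conditional versions of the quantities $J_u$ are
$$J_v^*=\frac p{1+\lambda}\big(f(\circ)-f(\bullet)\big),\qquad J_{w_i}^*=(1-p)\frac{\bar\beta}{1+\beta}\,\mathbf E_\rho\,\partial_if .$$
Conditioning the leaves to be empty one at a time gives
$$\mathbf E_\rho f-f(\circ)=\sum_i\bar\beta\,\mathbf E_\rho\big[\partial_if\mid X_{w_1}=\dots=X_{w_{i-1}}=0\big]\le\sum_i\bar\beta(1+\beta)^{i-1}\mathbf E_\rho\,\partial_if .$$
Since $p(1+\beta)^k\le\lambda$, the conditional covariance satisfies
$$p(1-p)\big(\mathbf E_\rho f-f(\bullet)\big)\le(1+\lambda)J_v^*+\lambda\sum_iJ_{w_i}^* .$$
Average this, sum over $v$, and use (5) to obtain
$$\operatorname{Cov}_\mu(f,g_L)\le(1+\lambda)K(\nu)\,\mathcal E_\mu(f,g).\tag{6}$$

*Step 2: the right side.* By (3), $\operatorname{Cov}_\mu(f,X_w)=J_w+\bar\beta\operatorname{Cov}_\mu(f,U_w)$. With $Y_v=\sum_{w\in N(v)}U_w$, it follows that
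$$\operatorname{Cov}_\mu(f,g)\le\mathcal E_\mu(f,g)+\operatorname{Cov}_\mu(f,g_L)+\bar\beta\sum_{w\in V_R}\operatorname{Cov}_\mu(f,U_w)+\bar\lambda\bar\beta\sum_{v\in V_L}\operatorname{Cov}_\mu(f,Y_v).\tag{7}$$
The function $\sum_{v\in N(w)}X_v-U_w$ is increasing. By Lemma 2.1(3), the third term of (7) is at most $\Delta\beta\operatorname{Cov}_\mu(f,g_L)$.

For the last term, (3) gives
$$P_RP_vX_v=1-\bar\lambda(1+\beta)^{-Y_v}.$$
On $\{0,\dots,\Delta\}$, the increments of $j\mapsto-(1+\beta)^{-j}$ are at least $\bar\beta/S$. So $P_RP_vX_v-\bar\lambda\bar\beta Y_v/S$ is increasing. Lemma 2.1(3) and (2) now give
$$\bar\lambda\bar\beta\operatorname{Cov}_\mu(f,Y_v)\le S\operatorname{Cov}_\mu(f,P_RP_vX_v)\le S\operatorname{Cov}_\mu(f,X_v),$$
where the second inequality is the censoring statement of that lemma. Thus (7) is at most $\mathcal E_\mu(f,g)+(1+\Delta\beta+S)\operatorname{Cov}_\mu(f,g_L)$, and (6) completes the proof. ∎

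*Proof of Theorems 1.2 and 1.3 and Remark 1.4.* The weights in Lemma 6.3 satisfy $W\le n+|E|\le n^2$.

For Theorem 1.2, increase $\delta$ so that $\lambda=(1-\delta)\lambda_c$. Lemma 6.2(2), (4) and Lemma 6.3 give $K(\mu)=O(\min\{1/\delta,n\}^4)$.

For Theorem 1.3, use Lemma 6.2(1) and $S\le e^{\Delta\beta}$ to get $K(\mu)\le C(\Delta\beta,\delta)(1+\lambda)$. In both cases Lemma 2.3 gives the stated bounds. ∎

## A Proof of bounded influence

We prove Lemma 6.2 using Weitz's recursion [Wei06] and the potential of Liu and Lu [LL15]. Contraction of this potential up to $\lambda_c$, and the resulting $O(1/\delta)$ influence bound, are due to [CLY23]. We also need the rate at which the bound improves as the left fugacity grows, so we give a full proof.

### A.1 The influence recursion

Use fugacity $z$ on the left and $\beta$ on the right. For a vertex $u$ of an induced subgraph $H$, let $R_{H,u}=\Pr_H[u\in I]/\Pr_H[u\notin I]$. If $u$ has fugacity $\lambda_u$ and neighbors $u_1,\dots,u_k$ in $H$, telescoping partition functions gives
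$$R_{H,u}=\lambda_u\prod_i(1+R_{H_i,u_i})^{-1},\qquad H_i=H-\{u,u_1,\dots,u_{i-1}\}.$$
For a left vertex $v$, apply this twice to write
$$R_{H,v}=\frac z\Pi,\qquad\Pi=\prod_i(1+y_i),\qquad y_i=\beta\prod_j(1+x_{ij})^{-1}.$$
Each $x_{ij}$ is the ratio of a left vertex that has degree at most $d$ in a smaller graph. Define
$$D_{H,v}=z\,\partial_z\log R_{H,v}=\mathbf E_H\big[|I\cap V_L|\bigm|v\in I\big]-\mathbf E_H\big[|I\cap V_L|\bigm|v\notin I\big]\le n .$$
Writing $D_{ij}$ for the quantity belonging to $x_{ij}$, differentiation gives
$$D_{H,v}=1+\sum_i\frac{y_i}{1+y_i}\sum_j\frac{x_{ij}}{1+x_{ij}}D_{ij}.\tag{8}$$
In particular $D_{H,v}\ge1$, by induction.

On its free coordinates, $\nu_{e^{-t},\Lambda}$ is the left marginal for $H=G-\Lambda$ with $z=\lambda e^t$. For $v\notin\Lambda$, the left side of Definition 1.6 equals $\frac z{z+\Pi}D_{H,v}$, and for $v\in\Lambda$ it is zero. So the influence bound in Lemma 6.2 holds with
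$$\xi(z)=\max_{H,v}\frac{D_{H,v}-1}{z+\Pi}\le n .$$

To estimate $\xi$, define
$$\psi(x)=\frac{(1+x)\log(1+x)}x,\qquad\phi_\beta(y)=\frac y{1+y}\log\frac\beta y,$$
with $\psi(0)=1$ and $\phi_\beta(0)=0$. Let
$$\gamma(z,\beta)=\min_{y\in[0,\beta]^d}\Big\{\psi\Big(z\prod_{i=1}^d(1+y_i)^{-1}\Big)-\sum_{i=1}^d\phi_\beta(y_i)\Big\}.$$

Put $\omega(x)=x\psi'(x)=1-\log(1+x)/x$. From the formulas $\psi(x)=\int_0^1\frac{1+x}{1+ux}\,du$ and $\omega(x)=\int_0^1\frac{ux}{1+ux}\,du$ we read off
$$\psi'>0,\qquad-\tfrac13\le\psi''\le0,\qquad0\le\omega'\le\tfrac12 .\tag{9}$$
As a function of $s=\log(1+y)$ with $0<y\le\beta$,
$$\frac{d\phi_\beta}{ds}=\frac{\log(\beta/y)}{1+y}-1,\qquad\frac{d^2\phi_\beta}{ds^2}=-\frac1y-\frac{\log(\beta/y)}{1+y}\le-\frac1\beta .\tag{10}$$
The function $\gamma$ is nondecreasing in $z$ and nonincreasing in $\beta$.

**Lemma A.1.** *If $\gamma=\gamma(z,\beta)>0$, then $D_{H,v}-1\le\gamma^{-1}\sum_i\phi_\beta(y_i)$ for all $H$ and $v$. Consequently,*
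$$\xi(z)\le\frac{\Delta\beta}{\gamma\,(1+z)}\min\Big\{1,\sqrt{S/z}\Big\}.\tag{11}$$

*Proof.* We use induction on the size of $H$. Suppose the claim holds at a vertex of degree at most $d$. Padding its list $(y_i)$ with zeros, the definition of $\gamma$ gives $D\le\psi(R)/\gamma$ at that vertex.

Hence $\frac{x_{ij}}{1+x_{ij}}D_{ij}\le\gamma^{-1}\log(1+x_{ij})$. Since $\sum_j\log(1+x_{ij})=\log(\beta/y_i)$, equation (8) proves the claim for $(H,v)$.

Next, $\phi_\beta(y)\le\sqrt{\beta y}\le\beta$. If the product defining $y_i$ is empty, then $\phi_\beta(y_i)=0$. Otherwise $x_{i1}\ge z/S$, so $y_i\le\beta S/z$. This proves (11). ∎

Because $\int_0^\infty\frac{dz}{(1+z)\sqrt z}=\pi$, we obtain
$$\int_{z_0}^\infty\xi\le\frac{\pi\Delta\beta\sqrt S}{\gamma(z_0,\beta)}\qquad\text{whenever }\gamma(z_0,\beta)>0.\tag{12}$$

### A.2 Estimates on the gap

Put
$$x_*=\frac1{d-1},\qquad\ell=\log(1+x_*),\qquad q=e^{-d\ell}=\Big(1-\frac1d\Big)^d\le\frac1e,\qquad\kappa=q\,\psi'(x_*).$$
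Then $\lambda_cq=x_*$ and $\psi(x_*)=d\ell$. Both factors of $\kappa$ increase with $d$, so $\kappa\ge(1-\log2)/4>0.0767$.

**Lemma A.2.**

1. *If $(\lambda,d,\beta)$ is $\delta$-unique, then $\gamma(\lambda,\beta)\ge\delta$.*
2. *For $r\ge0$, $\gamma(\lambda_c+r,\lambda_c)\ge\kappa r-r^2/6$.*
3. *If $\lambda=(1-\delta)\lambda_c$, then $\gamma(\lambda,\lambda)\ge\delta/4$.*

*Proof.* (1) By the concavity in (10), we may take all $y_i$ equal to some $y$. The cases $y\in\{0,\beta\}$ follow from $\psi\ge1$.

Otherwise let $x=\lambda(1+y)^{-d}$ and $w=\log(\beta/y)/\log(1+x)$. Then $F(x)=x$ and $F'(x)=d\,\phi_\beta(y)/\psi(x)$. Hence $\psi(x)-d\,\phi_\beta(y)\ge\delta\psi(x)\ge\delta$.

(2) Let $s_i=\log(1+y_i)-\ell$ and $x_0=(\lambda_c+r)q=x_*+qr$. By (9), the map $u\mapsto\psi(e^u)$ is convex, so
$$\psi\big(x_0e^{-\sum_is_i}\big)\ge\psi(x_0)-\omega(x_0)\sum_is_i .$$
At $y=x_*$, the function $\phi_{\lambda_c}$ has value $\ell$ and $s$-derivative $(d-1)\ell-1=-\omega(x_*)$. By (10),
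$$\phi_{\lambda_c}(y_i)\le\ell-\omega(x_*)s_i-\frac{s_i^2}{2\lambda_c}.$$
Subtract, and minimize over each $s_i\in\mathbb R$. Using (9) and $d\lambda_c\le8$,
$$\gamma(\lambda_c+r,\lambda_c)\ge\psi(x_0)-\psi(x_*)-\frac{d\lambda_c}2\big(\omega(x_0)-\omega(x_*)\big)^2\ge\kappa r-\frac76q^2r^2 .$$
Finally, $7q^2\le7/e^2<1$.

(3) Let $\tau=1-\delta$, $y_i'=y_i/\tau\in[0,\lambda_c]$ and $x'=\lambda_c\prod_i(1+y_i')^{-1}$. Since $\psi$ is increasing and concave with $\psi(0)=1$,
$$\psi\Big(\lambda\prod_i(1+y_i)^{-1}\Big)\ge\psi(\tau x')\ge\tau\psi(x')+\delta .$$
Also
$$\phi_\lambda(y_i)=\Big(\tau+\delta\frac{y_i}{1+y_i}\Big)\phi_{\lambda_c}(y_i')\le\tau\phi_{\lambda_c}(y_i')+\frac{\delta\lambda_c}{4e},$$
because $y_i\le y_i'$ and $\frac{y^2}{(1+y)^2}\log\frac{\lambda_c}y\le\frac y4\log\frac{\lambda_c}y\le\frac{\lambda_c}{4e}$. Item 2 with $r=0$ now gives $\gamma(\lambda,\lambda)\ge\delta(1-2/e)\ge\delta/4$. ∎

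The next lemma fixes the exponent in Theorem 1.2.

**Lemma A.3.** *For $y\in[0,\lambda_c]^\Delta$ and $\Pi=\prod_i(1+y_i)$, we have $\sum_i\phi_{\lambda_c}(y_i)\le4\kappa(\lambda_c+\Pi)$.*

*Proof.* Suppose that $\phi_{\lambda_c}(y)\le c+m\log(1+y)$ on $[0,\lambda_c]$, with $m>0$. For $B>0$ we have $m\log\Pi\le B\Pi+m(\log\frac mB-1)$. It therefore suffices to find $B\le4\kappa$ with
$$\Delta c+m\Big(\log\frac mB-1\Big)\le B\lambda_c .\tag{13}$$

For $d\ge3$, take $(c,m)=(\lambda_c/e^2,1)$. This is valid because, with $u=y/(1+y)\le\log(1+y)$,
$$\phi_{\lambda_c}(y)\le u\log(\lambda_c/u)\le u+\lambda_c/e^2 .$$
For $d=2$, the tangent at $y=1/3$ given by (10) allows $(c,m)=(0.373,0.864)$. We choose $B$ as follows.

| $d$ | $4\kappa$ exceeds | $B$ | left side of (13) is at most | $B\lambda_c$ is at least |
|---|---|---|---|---|
| $2$ | $0.306$ | $0.30$ | $1.17$ | $1.2$ |
| $3$ | $0.448$ | $0.44$ | $0.735$ | $0.742$ |
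| $4$ | $0.519$ | $0.50$ | $0.41$ | $0.52$ |
| $\ge5$ | $0.563$ | $0.54$ | $3\lambda_c/e^2$ | $0.54\lambda_c$ |

The last row uses $\log(1/0.54)-1\le-1/e$ and $\Delta\lambda_c\le e+3\lambda_c$. The latter holds because $(d-2)\lambda_c\le(1+\frac1{d-1})^{d-1}\le e$. ∎

### A.3 Proof of Lemma 6.2

Item 1 follows from (12) and Lemma A.2(1).

For item 2, let $\beta=\lambda=(1-\delta)\lambda_c$ and $\zeta=\max\{\delta,1/n\}$. We split the integral into three ranges.

*The range $\lambda\le z\le\lambda_c+\zeta/10$.* Its length is at most $5\zeta$. The bound $\xi\le n$, together with (11) and Lemma A.2(3), gives $\xi\le\min\{n,48/\delta\}\le48/\zeta$. This range contributes $O(1)$.

*The range $z=\lambda_c+r$ with $\zeta/10\le r\le1/10$.* We have $\phi_\lambda\le\phi_{\lambda_c}$ and $\gamma(z,\lambda)\ge\gamma(z,\lambda_c)$. Lemmas A.1, A.3 and A.2(2) give
$$\xi(z)\le\frac{4\kappa}{\kappa r-r^2/6}\le\frac4r+12 .$$
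This range contributes at most $4\log(1/\zeta)+2$.

*The range $z\ge\lambda_c+1/10$.* By Lemma A.2(2), $\gamma(\lambda_c+1/10,\lambda)\ge1/200$. By (12), this range contributes $O(1)$.

Since $1/\zeta=\min\{1/\delta,n\}$, adding the three contributions proves item 2. ∎
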